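# Kurtosis and the Sharp Threshold for Recovering Positive Semidefinite Matrices of Growing Rank from Quadratic Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two convex programs, nuclear norm minimization and semidefinite-constrained empirical risk minimization, recover an $n\times n$ positive semidefinite matrix of rank $r$ from $O(rn)$ quadratic samples. Huang and Li proved this for sampling vectors whose entries have $4+\delta$ moments. They left the optimal constant open, and observed numerically that a heavy-tailed ensemble and the Gaussian ensemble have similar phase transitions.

We locate the transition to first order for every positive semidefinite target with $\operatorname{polylog}(n)\le r\le n/\log^2n$. The entries are i.i.d. copies of a fixed standardized complex variable $a$ with $4+\delta$ moments, $\mathbb Ea^2=0$ and kurtosis $\beta>1$. The threshold is the same for both programs and is given by a deterministic formula in $\beta$ and the range of the target. It is $6rn$ for delocalized targets, but $(2+\frac4{\beta-1})rn$ for targets supported on $r$ coordinates. Thus the transition is not universal, and heavy tails can lower it. Under the same assumptions, the optimal constant for uniform recovery lies between $4/\zeta+2$ and $4/\zeta+2+13\zeta$, where $\zeta=\min\{\beta-1,1\}$.

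**Keywords:** Low-Rank Matrix; Heavy Tails; Phase Transition; Universality

## 1 Introduction

Quadratic measurements of a low-rank matrix occur in phase retrieval, covariance sketching and quantum tomography. Let $\mathcal H_n$ be the space of $n\times n$ Hermitian matrices. For an unknown $M_0\in\mathcal H_n$, one observes
$$y=\mathcal A(M_0)+\omega,\qquad \mathcal A(M)=(a_k^*Ma_k)_{k=1}^m,\qquad\|\omega\|_{\ell_q}\le\eta,$$
where $q\ge1$. The two standard estimators are
$$\min_{M\in\mathcal H_n}\|M\|_*\quad\text{subject to}\quad\|\mathcal A(M)-y\|_{\ell_q}\le\eta\tag{1}$$
and, when $M_0\succeq0$,
$$\min_{M\in\mathcal H_n}\|\mathcal A(M)-y\|_{\ell_q}\quad\text{subject to}\quad M\succeq0.\tag{2}$$

Recovery from $O(rn)$ Gaussian samples was proved in [9, 12], and the sub-Gaussian rank-one case in [11]. Huang and Li [8] treated independent standardized entries with $(4+\delta)$-th moments at most $\alpha$. Their guarantees require
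$$m\ge C(\delta)\,\alpha^{\frac{32+12\delta}{(4+\delta)\delta}}\,\zeta^{-3-8/\delta}\,rn,\tag{3}$$
where $\zeta$ measures nondegeneracy. They leave open whether this dependence is optimal [8, Remark 1]. In their experiments, a Student-$t_5$ ensemble has nearly the same phase transition as the Gaussian one.

Exact thresholds are known for measurement matrices with independent Gaussian entries [2, 6, 16]; in the Hermitian setting with $r=o(n)$, this theory gives $6rn$. Such thresholds are universal among maps with independent entries [17], a class that excludes $\mathcal A$. Abbasi, Salehi and Hassibi [1] state a second-order universality principle for sub-exponential measurements. They use it to assign the Gaussian threshold to real quadratic sampling with any standardized sub-Gaussian entries. On the other hand, Koehler and Sohn [10] showed that the threshold for ellipsoid fitting with sub-Gaussian coordinates, a problem with $m\asymp n^2$, depends on the fourth moment. This suggests the question:

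> ***Exactly how many heavy-tailed quadratic samples do (1) and (2) need, and when does this number differ from the Gaussian one?***

We answer it to first order for every positive semidefinite target, for i.i.d. entries with $\mathbb Ea^2=0$ and ranks in the range (5) below. The threshold depends on the law only through its kurtosis, and on the target only through its range. We also bound the best constant that can replace the one in (3), up to an additive error that vanishes as $\zeta\to0$.

The proof has three ingredients. The first compares $\mathcal A$ with a Gaussian map, using a free-energy replacement as in [4, 15] and a separation of the spectral head from the bulk as in [14]. The second evaluates the resulting anisotropic Gaussian problem through the outliers of a deformed Wigner matrix. These two give the upper bound and an approximate lower bound. The third shows that dual certificates are spread out, which makes the lower bound exact.

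We write $Z_d$ and $Z_o$ for the diagonal and off-diagonal parts of $Z$, and $Z_\pm\succeq0$ for its positive and negative parts. A best rank-$r$ approximation is $Z^r$, and $Z^{r,c}=Z-Z^r$. For any matrix $M$, let $e_j(M)$ be its Frobenius distance to the matrices of rank at most $j$. For a vector, $e_j(w)=e_j(\operatorname{diag}w)$. For $y\in\mathbb R^m$, put $|y|_q=m^{-1/q}\|y\|_{\ell_q}$. "W.h.p." means with probability tending to one as $n\to\infty$. Constants $c,C>0$ may depend on the entry law, on $\varepsilon$, and on the bounds for $m/(rn)$, but not on $n$.

Section 2 states the results. Sections 3.1–3.4 develop the ingredients, and Sections 3.5 and 3.6 prove the theorems. Two auxiliary facts are proved in the appendices.

## 2 Main Results

Throughout, the entries of $a_1,\dots,a_m\in\mathbb C^n$ are independent copies of a fixed variable $a$ such that, for some $\delta>0$,
$$\mathbb Ea=\mathbb Ea^2=0,\qquad\mathbb E|a|^2=1,\qquad\beta:=\mathbb E|a|^4>1,\qquad\mathbb E|a|^{4+\delta}<\infty.\tag{4}$$
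This is the i.i.d. case of the hypotheses of [8] with $\gamma=0$, and their parameter is then $\zeta=\min\{\beta-1,1\}$. We assume
$$(\log n)^{6+24/\delta}\le r\le n/\log^2n,\qquad m=O(rn).\tag{5}$$

Let $P$ be an orthogonal projection of rank $r$, and let $Q=I-P$. Put $\rho(\theta)=2$ for $\theta\le1$ and $\rho(\theta)=\theta+1/\theta$ for $\theta>1$. For $t\ge2$ and a real diagonal matrix $D$, define
$$J(t,D)=2r+\|D-QDQ-tP\|_F^2+\sum_i(\rho(\theta_i)-t)_+^2,$$
where the $\theta_i$ are the eigenvalues of $QDQ$. Set $\Lambda_2(P)=6r$ and otherwise
$$\Lambda_\beta(P)=\min_{t\ge2}\ \operatorname*{ext}_D\Big\{J(t,D)+\frac{\|D\|_F^2}{\beta-2}\Big\},\tag{6}$$
where ext is a minimum if $\beta>2$ and a maximum if $\beta<2$.

**Theorem 1.** Assume (4) and (5), and fix $\varepsilon\in(0,1)$. Let $P=P_n$ be deterministic projections of rank $r$.

(a) If $m\ge(1+\varepsilon)\Lambda_\beta(P)n$, then w.h.p., for all $M_0\succeq0$ with the same range as $P$, every solution $M^\sharp$ of (1) or (2) satisfies
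$$\|M^\sharp-M_0\|_F\le C\eta/m^{1/q}.$$

(b) If $m\le(1-\varepsilon)\Lambda_\beta(P)n$, then w.h.p., for every such $M_0$, there is $M_1\succ0$ with
$$\mathcal A(M_1)=\mathcal A(M_0),\qquad\|M_1\|_*<\|M_0\|_*.$$
Thus, even with $\eta=0$, the target does not solve (1) and is not the unique solution of (2).

(c) With $\mu=\frac1r\sum_iP_{ii}^2\in(0,1]$,
$$2+\frac4{1+(\beta-2)\mu}\ \le\ \frac{\Lambda_\beta(P)}r\ \le\ 6-4\mu\,\frac{\beta-2}{\beta-1}.\tag{7}$$

For recovery of all targets simultaneously, define
$$\bar f=\max_{x\ge0}\Big\{\big(2+\rho((1-\zeta)x)\big)^2-(1-\zeta)x^2\Big\}.$$

**Theorem 2.** Assume (4) and (5), and fix $\varepsilon\in(0,1)$.

(a) If $m\ge(\bar f+\varepsilon)rn$, then w.h.p.
$$\|M^\sharp-M_0\|_F\le\frac C{\sqrt r}\|M_0^{r,c}\|_*+C\frac\eta{m^{1/q}}$$
holds for all $M_0\in\mathcal H_n$ and all solutions of (1), and for all $M_0\succeq0$ and all solutions of (2). Moreover, $\bar f\le4/\zeta+2+13\zeta$, and $\bar f=16$ if $\beta\ge2$.

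(b) If $m\le(4/\zeta+2-\varepsilon)rn$, there is a deterministic $M_0\succeq0$ of rank $r$ for which both programs fail w.h.p., in the sense of Theorem 1(b).

**Remark 1 (When the Transition Is Universal).** By (7), the threshold is $(6+o(1))rn$ if and only if $\beta=2$ or $\mu\to0$. A uniformly random range has $\mathbb E\mu=O(r/n)$. This is consistent with the agreement between ensembles that [8] observed for random targets.

**Remark 2 (Heavy Tails Can Help).** Kurtosis above the Gaussian value $2$ never raises the first-order threshold, and kurtosis below $2$ never lowers it. For a coordinate projection the bounds in (7) coincide:
$$\Lambda_\beta(P)\,n=\Big(2+\frac4{\beta-1}\Big)rn.$$
The Student-$t_5$ ensemble of [8] has $\beta=5$. It recovers such targets from about $3rn$ samples, half as many as the Gaussian ensemble needs. As $\beta\to\infty$, the threshold approaches $2rn$, the leading term of the real dimension of the rank-$r$ Hermitian matrices.

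**Remark 3 (The Optimal Constant).** For a fixed law and ranks in (5), the factor $\zeta^{-3-8/\delta}$ in (3) improves to $4/\zeta+2+O(\zeta)$ and no further. The parameters $\alpha$ and $\delta$ disappear from the leading constant. They may still affect $C$ and how large $n$ must be.

**Remark 4 (Scope).** The results are asymptotic, and they do not cover bounded rank or $\mathbb Ea^2\ne0$. Theorem 2 does not determine the uniform constant exactly. For $\beta\ge2$, it places the constant between $6$ and $16$.

## 3 Proof of Main Results

Failure persists when measurements are deleted, and (7) gives $\Lambda:=\Lambda_\beta(P)\asymp r$. We may therefore assume $m\asymp rn$.

### 3.1 Preliminaries

From now on $a$ denotes a generic sampling vector. Put $p=2+\delta/2$ and $X(Z)=a^*Za-\operatorname{Tr}Z$, and define $X_k$ likewise from $a_k$. By [3, Lemma B.26], $\|X(Z)\|_{L_p}\le C\|Z\|_F$ for every complex matrix $Z$. For Hermitian $Z$, expanding the square gives
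$$\sigma(Z)^2:=\mathbb EX(Z)^2=\|Z\|_F^2+(\beta-2)\|Z_d\|_F^2\ge\zeta\|Z\|_F^2.$$

Let $G$ be a standard Gaussian element of $\mathcal H_n$. Put $\widehat G=G/\sqrt n$ and $G^\beta=G_o+\sqrt{\beta-1}\,G_d$. Then $\|\widehat G\|_{op}\to2$ in probability, and $\langle G^\beta,Z\rangle\sim N(0,\sigma(Z)^2)$. Let $\mathcal G,\mathcal G^\beta:\mathcal H_n\to\mathbb R^m$ be the measurement maps formed by $m$ independent copies of $G$ and $G^\beta$.

We use Gordon's inequality and its convex converse.

**Proposition 1** ([20, Theorem 3]). Let $\Gamma\in\mathbb R^{m\times d}$, $g\in\mathbb R^m$ and $g'\in\mathbb R^d$ have independent standard normal entries. For compact sets $\mathcal X,\mathcal U$ and $\xi\in\mathbb R^m$, put
$$\Phi=\min_{x\in\mathcal X}\max_{u\in\mathcal U}\langle u,\Gamma x+\xi\rangle,\qquad\phi=\min_{x\in\mathcal X}\max_{u\in\mathcal U}\big\{\langle u,\|x\|_2g+\xi\rangle-\|u\|_2\langle g',x\rangle\big\}.$$
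Then $\mathbb P(\Phi<s)\le2\mathbb P(\phi\le s)$. If both sets are convex, then also $\mathbb P(\Phi>s)\le2\mathbb P(\phi\ge s)$.

**Lemma 1.** Let $\|Z\|_{(r)}=\|Z\|_F+\|Z\|_*/\sqrt r$. W.h.p., for all $Z\in\mathcal H_n$,
$$|\mathcal A(Z)-(\operatorname{Tr}Z)\mathbf 1|_1+|\mathcal G(Z)|_2+|\mathcal G^\beta(Z)|_2\le C\|Z\|_{(r)}.$$

*Proof.* The Gaussian terms are bounded by Chevet's inequality and Gaussian concentration. Let $\Phi=\sup_{\|Z\|_{(r)}\le1}\frac1m\sum_k|X_k(Z)|$. Theorem 3 of [8] gives $\mathbb E\|\frac1m\sum_k\epsilon_ka_ka_k^*\|_{op}\le C\sqrt{n/m}$ for independent signs $\epsilon_k$ and $m\ge Cn$. Symmetrization and contraction therefore yield $\mathbb E\Phi\le C$.

Deleting the $k$-th term lowers $\Phi$ by at most $|X_k(Z)|/m$, with $Z$ a maximizer. By the Efron–Stein inequality, $\operatorname{Var}\Phi\le\mathbb E[\Phi T]$, where $T=\max_k(\|a_k\|_2^2+\sqrt n)/m$. Since $\|T\|_{L_2}\le(2n+C\sqrt{mn})/m\to0$, we get $\operatorname{Var}\Phi\to0$. ∎

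The next lemma is a rank reduction by Maurey's empirical method.

**Lemma 2.** On the event of Lemma 1, let $W\succeq0$ with $\operatorname{Tr}W\le R\sqrt r$, and let $K\in\mathbb N$. There is $\widetilde W\succeq0$ of rank at most $Kr$, with the same trace as $W$ and range inside that of $W$, such that
$$\|\widetilde W-W\|_F+|\mathcal A(\widetilde W-W)|_1+|\mathcal G^\beta(\widetilde W-W)|_2\le CR/\sqrt K.$$
If $\|W\|_{op}\le R/\sqrt r$, one can also require $\|\widetilde W\|_{op}\le CRr^{-1/6}$.

*Proof.* Write $W=\sum\lambda_iu_iu_i^*$, and let $v=\sum\sqrt{\lambda_i}e^{\mathrm i\varphi_i}u_i$ with independent uniform phases. Let $\widetilde W$ be the average of $s=Kr$ independent copies of $vv^*$. Then $\mathbb E\|\widetilde W-W\|_F^2\le(\operatorname{Tr}W)^2/s$, and for Hermitian $H$,
$$\mathbb E\langle H,\widetilde W-W\rangle^2\le\frac1s\sum_{i,j}\lambda_i\lambda_j|u_i^*Hu_j|^2.$$
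For $H=a_ka_k^*$ the right side is $(a_k^*Wa_k)^2/s$, and Lemma 1 gives $|\mathcal A(W)|_1\le C\operatorname{Tr}W$. For $H=G_k^\beta$, Lemma 1 applied to matrices of rank at most two gives $\frac1m\sum_k|u_i^*G_k^\beta u_j|^2\le C$. Under the last hypothesis,
$$\mathbb E\operatorname{Tr}\widetilde W^3\le\operatorname{Tr}W^3+\tfrac3s\operatorname{Tr}W\operatorname{Tr}W^2+\tfrac1{s^2}(\operatorname{Tr}W)^3\le5R^3/\sqrt r.$$
Markov's inequality provides one realization satisfying all the bounds. ∎

### 3.2 Gaussian Comparison

We first show that an off-diagonal form with small operator norm is nearly Gaussian, and nearly independent of any form uncorrelated with it.

**Lemma 3.** Let $B,F\in\mathcal H_n$ have Frobenius norms at most $R$, with $F_d=0$. Then
$$\big|\mathbb Ee^{\mathrm iX(B+F)}-e^{-\|F\|_F^2/2}\,\mathbb Ee^{\mathrm iX(B)}\big|\le C_R\big(\|F\|_{op}^{1/2}+|\langle B,F\rangle|\big).$$

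*Proof.* In this proof $a_j$ is the $j$-th entry of $a$. Let $M=B+sF$ with $s\in[0,1]$, and let $b=M_oa$. Write $X(M)=X^{(j)}+\Delta_j$, where
$$\Delta_j=M_{jj}(|a_j|^2-1)+\bar a_jb_j+a_j\bar b_j.$$
The variables $X^{(j)}$, $b_j$ and $(Fa)_j$ do not involve $a_j$. By (4),
$$c_j:=\mathbb E_{a_j}[\bar a_j\Delta_j]=\mu_3M_{jj}+\bar b_j,\qquad\mu_3=\mathbb E\,\bar a_j|a_j|^2.$$

Let $f_j$ and $g_j$ be the norms of the $j$-th rows of $F$ and $M$. We have $\|(Fa)_j\|_{L_4}\le Cf_j$ and $\|\Delta_j\|_{L_2}+\|c_j\|_{L_2}\le Cg_j$. Use $|e^{\mathrm ix}-1-\mathrm ix|\le2|x|^{3/2}$, then $|e^{\mathrm ix}-1|\le2|x|^{1/2}$, each with Hölder's inequality:
$$\mathbb E\big[\bar a_j(Fa)_je^{\mathrm iX(M)}\big]=\mathrm i\,\mathbb E\big[(Fa)_jc_je^{\mathrm iX^{(j)}}\big]+O(f_jg_j^{3/2})=\mathrm i\,\mathbb E\big[(Fa)_jc_je^{\mathrm iX(M)}\big]+O(f_jg_j^{3/2}).$$
The errors sum to at most $C\|F\|_{op}^{1/2}\|F\|_F^{1/2}\|M\|_F^{3/2}$. Moreover,
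$$\sum_j(Fa)_jc_j=\mu_3\sum_jM_{jj}(Fa)_j+a^*M_oFa$$
has mean $\langle M,F\rangle$ and standard deviation at most $C\|F\|_{op}\|M\|_F$.

Since $X(F)=\sum_j\bar a_j(Fa)_j$, the function $\varphi(s)=\mathbb Ee^{\mathrm iX(B+sF)}$ satisfies
$$\varphi'(s)=-(\langle B,F\rangle+s\|F\|_F^2)\varphi(s)+O_R(\|F\|_{op}^{1/2}).$$
Integrating this equation proves the lemma. ∎

Put $\ell(x)=\min\{|x|,1\}$ and $L(y)=\frac1m\sum_k\ell(y_k)$.

**Lemma 4.** Let $S,S'$ be real processes on a finite set $\mathcal N$ with $\log|\mathcal N|=O(m)$, whose $p$-th absolute moments are at most $C_0$. Suppose that, for all fixed $j$ and $s_1,\dots,s_j\in\mathbb R$,
$$\sup_{z_1,\dots,z_j\in\mathcal N}\big|\mathbb Ee^{\mathrm i\sum s_lS(z_l)}-\mathbb Ee^{\mathrm i\sum s_lS'(z_l)}\big|\to0.$$
Let $\mathbf S(z),\mathbf S'(z)\in\mathbb R^m$ collect $m$ independent copies of the processes. Then
$$\mathbb E\min_zL(\mathbf S(z))=\mathbb E\min_zL(\mathbf S'(z))+o(1).$$
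Moreover, there is a random $\hat z\in\mathcal N$ with $\mathbb EL(\mathbf S(\hat z))\le\mathbb E\min_zL(\mathbf S'(z))+o(1)$ and $\mathbb E|\mathbf S(\hat z)|_p^p\le C_0$.

*Proof.* Fix $b>0$. The quantity $\Phi_b=-\frac1{bm}\log\sum_ze^{-bmL(\mathbf S(z))}$ is within $O(1/b)$ of the minimum. Replace the copies of $S$ by copies of $S'$, one at a time. Given the other copies, one replacement changes the expectation of $\Phi_b$ by $1/(bm)$ times
$$\mathbb E\log\sum_z\pi(z)e^{-b\ell(S(z))}-\mathbb E\log\sum_z\pi(z)e^{-b\ell(S'(z))},$$
for some probability vector $\pi$.

Approximate the logarithm uniformly on $[e^{-b},1]$ by a polynomial. Each monomial gives an average of terms $\mathbb E\prod_{l\le j}e^{-b\ell(S(z_l))}$. By tightness and Lévy's continuity theorem, these differ from their primed versions by $o(1)$, uniformly in the $z_l$. Hence the total change is $o(1)$.

Now sample $\hat z$ with probability proportional to $e^{-bmL(\mathbf S(z))}$. The conditional mean of $L(\mathbf S(\hat z))$ is at most $\Phi_b+\log|\mathcal N|/(bm)$. Let $\pi_k$ be the same distribution formed without the $k$-th copy. Since $|x|^p$ increases and $e^{-b\ell(x)}$ does not increase with $|x|$, Chebyshev's association inequality gives
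$$\mathbb E|S_k(\hat z)|^p\le\mathbb E\sum_z\pi_k(z)|S_k(z)|^p\le C_0.$$
Let $b\to\infty$ sufficiently slowly. ∎

**Proposition 2.** Let $\mathcal T$ be a deterministic set of Hermitian matrices satisfying
$$\tfrac12\le\|Z\|_F\le2,\qquad\|Z\|_*\le R\sqrt r,\qquad|\operatorname{Tr}Z|\le R.\tag{8}$$
Suppose that w.h.p. $\langle G,Z\rangle\le\sqrt m(\sigma(Z)-c_0)$ for all $Z\in\mathcal T$, where $R,c_0>0$ are fixed. Then there is $c_1>0$ such that, for every fixed $K$, w.h.p. $|\mathcal A(Z)|_1\ge c_1$ for all $Z\in\mathcal T$ of rank at most $Kr$. The constant $c_1$ does not depend on $K$.

*Proof.* **Step 1: Discretization.** The matrices in question have a subset $\mathcal N$ of size $e^{O(m)}$ that approximates each of them within $\nu$, both in Frobenius norm and in trace. By Lemma 1, the resulting error in $|\mathcal A(Z)|_1$ is at most $C\sqrt K\nu$. It suffices to prove a lower bound on $\mathcal N$ that is independent of $K$ and $\nu$.

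**Step 2: Head and bulk.** Let $N=\lceil\sqrt{\log r}\rceil$ and $b_j=r^{-1/4+j/(8N)}$. For $Z\in\mathcal N$, choose $0\le j<N$ such that the eigenvalues with modulus in $(b_j,b_{j+1}]$ have square sum at most $4/N$. Split $Z=Z_1+Z_2$ spectrally, where $Z_1$ carries the eigenvalues of modulus greater than $b_j$. Put $F=(Z_2)_o$ and $B=Z_1+(Z_2)_d$. Then
$$\operatorname{rank}Z_1\le4\sqrt r,\qquad\|F\|_{op}=o(1),\qquad\|F\|_{(r)}\le2+2R,$$
$$|\langle B,F\rangle|=|\langle Z_1,(Z_2)_d\rangle|\le4/\sqrt N+4b_j/b_{j+1}=o(1).$$
In particular, $\sigma(Z)^2=\|F\|_F^2+\sigma(B)^2+o(1)$. Also, w.h.p. and uniformly in $Z$,
$$|\langle G,B\rangle|\le\|G\|_{op}\|Z_1\|_*+2\|G_d\|_F=o(\sqrt m).\tag{9}$$

The pair $(B,\operatorname{Tr}Z)$ is described by $O(n\sqrt r)$ bounded parameters. We can therefore partition $\mathcal N$ into $\exp(Cn\sqrt r\log n)=e^{o(m)}$ classes, on each of which this pair is within $1/n$ of a fixed $(B_0,s_0)$. On one class, put
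$$\xi=X(B_0)+s_0,\qquad S(Z)=X(F)+\xi,\qquad S'(Z)=\langle G,F\rangle+\xi,$$
with $G$ independent of $a$. Lemma 3 verifies the hypothesis of Lemma 4. On the event of Lemma 1, $|\mathcal A(Z)-\mathbf S(Z)|_1=o(1)$. All estimates are uniform over the classes.

**Step 3: The Gaussian process.** Condition on the copies $\xi_k$ of $\xi$, and apply Proposition 1 to the matrices $F$ of the class, with
$$\mathcal U=\{u:|u|_2\le1,\ \|u\|_\infty\le4H/\sqrt\zeta\}.$$
Define $x_k=(\|F\|_Fg_k+\xi_k)\mathbf 1\{2|g_k|+|\xi_k|\le H\}$. Then $|x|_2^2$ is a quadratic polynomial in $\|F\|_F$ whose coefficients are averages of bounded independent variables. Hence, w.h.p. and for all $Z$ in the class,
$$|x|_2^2\ge\sigma(Z)^2-C_RH^{2-p}-o(1).$$
Choose $H=H(R,c_0)$ so that $|x|_2\ge\max\{\sigma(Z)-c_0/4,\sqrt\zeta/4\}$. The choice $u=x/|x|_2$, the hypothesis and (9) give $\phi\ge mc_0/2$ w.h.p. Thus $\min_Z|\mathbf S'(Z)|_1\ge c_0\sqrt\zeta/(12H)$ w.h.p.

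By Lemma 1 and Markov's inequality, $\max_Z|\mathbf S'(Z)|_2\le C_R$ with probability at least $3/4$. Since $|y|_1\le sL(y)+|y|_2^2/s$ for all $s\ge1$, we obtain $\mathbb E\min_ZL(\mathbf S'(Z))\ge c_2$, where $c_2=c_2(R,c_0)>0$.

**Step 4: Union bound.** By Lemma 4 and the bounded differences inequality, $\min_ZL(\mathbf S(Z))\ge c_2/2$ with probability at least $1-e^{-cm}$. A union bound over the $e^{o(m)}$ classes finishes the proof. ∎

### 3.3 The Gaussian Threshold

**Lemma 5.** The bounds (7) hold. The value (6) is attained at a pair $(t,D)$, which we take to be $(2,0)$ when $\beta=2$. At this pair put $U=\frac12\nabla_DJ$ and $\tau=\frac12\partial_tJ$. Then
$$D=-(\beta-2)U,\qquad\tau\ge0,\qquad(t-2)\tau=0,\qquad\Lambda=J(t,D)+(\beta-2)\|U\|_F^2.$$
Moreover, $t,\|D\|_{op},\|U\|_{op}\le C$ and $\|D\|_F^2,\|U\|_F^2\le Cr$.

*Proof.* The case $\beta=2$ is immediate. Otherwise let $\kappa=\frac{\beta-2}{\beta-1}$ and $\psi(\theta)=\theta^2-(\rho(\theta)-t)_+^2$. The continuous function $h=\psi'/2$ equals $\theta$ where $\rho(\theta)\le t$, and equals $t-t\theta^{-2}+\theta^{-3}$ elsewhere. It is increasing, and $\min\{\theta,0\}\le h(\theta)\le t$. Thus $\psi$ is convex and $0\le\psi\le\theta^2$. The function $\theta^2-\psi$ is also convex, because $\rho$ is.

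The objective in (6) equals
$$(2+t^2)r-2t\langle D,P\rangle+\|D\|_F^2/\kappa-\operatorname{Tr}\psi(QDQ).\tag{10}$$
It is strongly convex in $D$ when $\beta>2$, and strongly concave when $\beta<2$. Taking $t=2$ and dropping the last term gives the upper bound in (7).

The objective is also at least $2r+(\langle D,P\rangle-tr)^2/r+\|D\|_F^2/(\beta-2)$. The extremum of this quadratic is attained at a multiple of $P_d$ and equals $2r+t^2r/(1+(\beta-2)\mu)$. This proves the lower bound in (7), and shows that an optimal $t$ exists and is bounded.

Comparison with $D=0$ in (10) gives $\|D\|_F^2\le Cr$. The displayed relations are the first-order conditions; for $t$ we use Danskin's theorem and the uniqueness of the inner optimizer.

Finally, stationarity reads $D=\kappa\,(tP+h(QDQ))_d$. With $d=\min\{0,\min_iD_{ii}\}$, we have $dI\preceq tP+h(QDQ)\preceq tI$. If $0<\kappa<1$, then $d\ge\kappa d$, so $0\le D_{ii}\le\kappa t$. If $\kappa<0$, then $\kappa t\le D_{ii}\le\kappa d\le\kappa^2t$. ∎

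We need the following form of the outlier law for deformed Wigner matrices [5, 18]. Appendix A contains a proof.

**Fact 1.** Let $H$ be a deterministic Hermitian operator on the range of $Q$, with $\|H\|_{op}\le R$ and $\|H\|_F^2\le Rr$. Let $\theta_i$ and $\lambda_i$ be the decreasingly ordered eigenvalues of $H$ and $Q\widehat GQ+H$ on this space. Then $\max_i|\max\{\lambda_i,2\}-\rho(\theta_i)|\to0$ in probability, uniformly in $H$ for fixed $R$.

**Proposition 3.** The following hold w.h.p.

(a) For all $Z\in\mathcal H_n$,
$$\langle\widehat G,Z\rangle\le(1+o(1))\sqrt\Lambda\,\sigma(Z)+C|\operatorname{Tr}Z|+C\operatorname{Tr}(QZQ)_-.$$

(b) There is $V\in\mathcal H_n$ with $\operatorname{Tr}V=0$, $QVQ\succeq0$ and $\|V\|_{op}\le C$, such that $\langle\widehat G,V\rangle$ and $\sigma(V)^2$ both equal $\Lambda+o(r)$.

*Proof.* **Step 1: A projection.** The map $\Pi(H)=H+(QHQ)_-$ is the metric projection onto the cone $\{Z:QZQ\succeq0\}$. It is $1$-Lipschitz. The function
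$$\|\Pi(H)\|_F^2=\|H-QHQ\|_F^2+\|(QHQ)_+\|_F^2$$
is convex, with gradient $2\Pi(H)$.

Take $(t,D)$ from Lemma 5, and fix a large constant $R$. Let $t'=t+\epsilon_n$, where $\epsilon_n\to0$ exceeds the error in Fact 1 w.h.p. For each deterministic diagonal $D'$ with $\|D'\|_{op}\le R$ and $\|D'\|_F^2\le Rr$, w.h.p.
$$\|\Pi(\widehat G-t'I+D')\|_F^2=J(t,D')+o(r).\tag{11}$$
Indeed, $n\|\widehat G-Q\widehat GQ\|_F^2$ is chi-squared with $2rn-r^2$ degrees of freedom, and the cross term has variance $O(r/n)$. By Fact 1, only the $O(r)$ indices with $\theta_i>1$ contribute to the positive part, each with error $o(1)$.

Put $Z_\star=\Pi(\widehat G-t'I+D)$ and $Y=Z_\star-(\widehat G-t'I+D)$. Then $Y=QYQ\succeq0$ and $\langle Y,Z_\star\rangle=0$. Both matrices have operator norm at most $C(1+\|\widehat G\|_{op})$. The same eigenvalue computation gives
$$\operatorname{Tr}Z_\star=\langle D,P\rangle-tr+\sum_i(\rho(\theta_i)-t)_++o(r)=-\tau+o(r),\qquad\tau=O(r).$$

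**Step 2: The diagonal.** By the Gaussian Poincaré inequality, each diagonal entry of $Z_\star$ has variance at most $1/n$. Hence $\mathbb E\|(Z_\star)_d-\mathbb E(Z_\star)_d\|_F^2\le1$.

Let $\Delta=\mathbb E(Z_\star)_d-U$. The preceding estimates give $\|\Delta\|_{op}\le C$ and $\|\Delta\|_F^2\le Cr$, with $C$ independent of $R$. Thus (11) applies to both $D$ and $D+\Delta$. Convexity of its left side gives
$$J(t,D+\Delta)\ge J(t,D)+2\langle U+\Delta,\Delta\rangle-o(r).$$
On the other hand, $J=2r+\|D-tP\|_F^2-\operatorname{Tr}\psi(QDQ)$ with $\psi$ convex, so
$$J(t,D+\Delta)\le J(t,D)+2\langle U,\Delta\rangle+\|\Delta\|_F^2.$$
Therefore $\|\Delta\|_F^2=o(r)$, and $\|(Z_\star)_d-U\|_F^2=o(r)$ w.h.p.

**Step 3: Conclusion.** Lemma 5 now gives $\sigma(Z_\star)^2=\Lambda+o(r)$. Writing $\sigma(\cdot,\cdot)$ for the inner product associated with $\sigma$, it also gives, for all $Z$,
$$\langle\widehat G,Z\rangle=t'\operatorname{Tr}Z+\sigma(Z_\star,Z)-\langle Y,Z\rangle+o(\sqrt r)\|Z\|_F.\tag{12}$$
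Part (a) follows by the Cauchy–Schwarz inequality.

For (b), let $j=\lceil\sqrt{rn}\rceil$, and let $W$ be $\tau/j$ times the projection onto the top $j$ eigenvectors of $Q\widehat GQ$. Then $\|W\|_F^2=o(r)$, and $\langle\widehat G,W\rangle=2\tau+o(r)$ by the semicircle law. Put $V=Z_\star+W+sP$, where $s=o(1)$ makes the trace zero. By (12),
$$\langle\widehat G,V\rangle=\Lambda+(2-t)\tau+o(r)=\Lambda+o(r).$$
The other properties are immediate. ∎

### 3.4 Dual Certificates

The next fact is proved in Appendix B. Its first part is a small ball estimate of the type in [19].

**Fact 2.** Let the vector $\xi$ have independent centered entries of variance one and fourth moments at most $\beta+2$. Let $\Xi$ have $N$ independent columns of this kind, and let $M$ be deterministic.

(a) For $j\ge1$, $\mathbb P(\|M\xi\|_2<c\,e_j(M))\le Ce^{-cj}$.

(b) For $C\le j\le N/4$, $\mathbb P(e_j(M\Xi)<c\sqrt N\,e_{3j}(M))\le e^{-cjN}$.

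**Proposition 4.** W.h.p., for all $w\in\mathbb R^m$ and $s\in\mathbb R$ such that $Y=\sum_kw_ka_ka_k^*+sI$ satisfies $YP=0$,
$$e_n(w)\le Cn^{-3/2}\|Y\|_*,\qquad\|w\|_2\le C(\log n)^{5/2}n^{-3/2}\|Y\|_*.$$

*Proof.* Let $A$ have columns $a_k$, and put $j_0=\lfloor n/\log^{3/2}n\rfloor$. By (5), Markov's inequality and Fact 2(a), w.h.p.
$$\sum_k\Big(\frac{\|a_k\|_2^2}n-1\Big)^2\le j_0,\qquad\sum_k\Big(\frac{\|Pa_k\|_2^2}r-1\Big)^2\le n\log n,\qquad\min_k\|Pa_k\|_2^2\ge cr.\tag{13}$$
In particular, $\sum_{k\in E}\|a_k\|_2^4\le4n^2|E|$ whenever $|E|\ge j_0$.

**Step 1: The tail of $w$.** Split the rows of $A$ into halves $A'$ and $A''$. The matrix $T(w)=A'\operatorname{diag}(w)A''^*$ is an off-diagonal block of $Y$. Let $j\in\{j_0,\lfloor n/30\rfloor\}$. For fixed $w$, two applications of Fact 2(b) give
$$e_j(T(w))\ge cn\,e_{9j}(w)\tag{14}$$
with probability at least $1-2e^{-cjn}$.

We make this uniform by random rounding [13]. Fix a small $\nu>0$. The lattice $\nu m^{-1/2}\mathbb Z^m$ has $\exp(O(j\log n+m))=e^{o(jn)}$ points with $\|w\|_2\le2n$ and $e_{9j}(w)\le2$. W.h.p., (14) holds at all of them.

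Given $w$ with $e_{9j}(w)=1$ and $\|w\|_2\le n$, round its coordinates independently and without bias to obtain a lattice point $\tilde w$. Then $\|\tilde w-w\|_2\le\nu$, and (13) gives $\mathbb E\|T(\tilde w-w)\|_F^2\le4\nu^2n^2$. Hence $e_j(T(w))\ge cn/2$ when $\nu$ is small. Since $e_j(T(w))\le\|Y\|_*/\sqrt j$, homogeneity yields, for all $w$,
$$e_{9j}(w)\le\frac{\|w\|_2}n+\frac{C\|Y\|_*}{n\sqrt j}.\tag{15}$$

**Step 2: Sparse vectors.** For fixed $x\in\mathbb C^m$, Fact 2(a) gives $\|QAx\|_2\ge c\sqrt n\|x\|_2$ with probability at least $1-Ce^{-cn}$. For unit vectors supported on a set $E$ of size $18j_0$, round the real and imaginary parts with mesh $\nu/\sqrt{|E|}$. There are $e^{O(j_0\log n)}=e^{o(n)}$ possible results, and the expected squared error in $Ax$ is at most $C\nu^2n$. Thus the bound holds w.h.p. for all $18j_0$-sparse vectors.

Put $H_k=Qa_ka_k^*P$. Applying this bound to each column, and then using (13), we get for $|E|=18j_0$
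$$\Big\|\sum_{k\in E}w_kH_k\Big\|_F\ge c\sqrt n\,\|\operatorname{diag}(w_E)A^*P\|_F\ge c\sqrt{rn}\,\|w_E\|_2.\tag{16}$$

**Step 3: An upper bound.** Regard the $H_k$ as vectors in $\mathbb R^{2n^2}$. Every unit linear functional of $H_k$ has the form $X_k(Z)$ with $\|Z\|_F\le1$, so $\|\mathbb EH_k\otimes H_k\|_{op}\le C$. Let $b_k=\max\{1,\|H_k\|_F^2/(4rn)\}$.

We use the matrix Chernoff inequality [21]: if independent positive semidefinite $d\times d$ matrices have norm at most $b$, and their sum has mean of norm at most $u$, then the sum has norm at most $C(u+b\log d)$ with probability at least $1-1/d$. Applied to $b_k^{-1}H_k\otimes H_k$, it shows that w.h.p., for all $v\in\mathbb R^m$,
$$\Big\|\sum_kv_kH_k\Big\|_F^2\le Crn\log n\sum_kb_kv_k^2.\tag{17}$$
The inequality $(xy/4-1)_+\le(x-1)^2+(y-1)^2$ for $x,y\ge0$, together with (13), gives $\sum_k(b_k-1)\le2n\log n$.

**Step 4: Summary.** Let $E$ index the $18j_0$ largest entries of $w$ in modulus. Outside $E$, we have $w_k^2\le e_{9j_0}(w)^2/(9j_0)$. Hence
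$$\sum_{k\notin E}b_kw_k^2\le C(\log n)^{5/2}e_{9j_0}(w)^2.$$
Since $\sum_kw_kH_k=QYP=0$, (16) and (17) imply $\|w\|_2\le C(\log n)^{7/4}e_{9j_0}(w)$. Now (15) with $j=j_0$ gives the second claim. Substituting that claim into (15) with $j=\lfloor n/30\rfloor$ gives the first. ∎

### 3.5 Proof of Theorem 1

Part (c) was proved in Lemma 5.

**Part (a).** Let $Z=M^\sharp-M_0$. For either program, $|\mathcal A(Z)|_1\le2\eta/m^{1/q}$. Also,
$$\operatorname{Tr}(QZQ)_-\le|\operatorname{Tr}Z|.\tag{18}$$
For (2), the left side vanishes. For (1), we have $\|M_0\|_*\ge\|M^\sharp\|_*\ge\langle P,M^\sharp\rangle+\|QZQ\|_*$, which gives $\operatorname{Tr}Z+2\operatorname{Tr}(QZQ)_-\le0$.

It suffices to show that w.h.p. $|\mathcal A(Z)|_1\ge c$ whenever (18) holds and $\|Z\|_F=1$. We may assume $|\mathcal A(Z)|_1\le1$. Since $Z-QZQ$ has rank at most $2r$, (18) gives $\|Z\|_*\le3\sqrt r+3|\operatorname{Tr}Z|$. Lemma 1 then gives $|\operatorname{Tr}Z|\le C+C|\operatorname{Tr}Z|/\sqrt r$, so $|\operatorname{Tr}Z|\le C$.

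Apply Lemma 2 to $(QZQ)_+$ and $(QZQ)_-$. For large $K$, we obtain a matrix $\widetilde Z$ of rank at most $(2K+2)r$ with $|\mathcal A(\widetilde Z-Z)|_1\le C/\sqrt K$. It satisfies (18) and (8), with $R$ independent of $K$.

Since $m\ge(1+\varepsilon)\Lambda n$, Proposition 3(a) verifies the hypothesis of Proposition 2 on the set defined by (8) and (18). Thus $|\mathcal A(Z)|_1\ge c_1-C/\sqrt K$. Choose $K$ large.

**Part (b).** Take $m=\lfloor(1-\varepsilon)\Lambda n\rfloor$.

**Step 1: The Gaussian map.** Fix a small $\nu>0$ and a large $R$. Put
$$Z_0=\frac\nu{\sqrt r}\Big(\frac r{n-r}Q-P\Big),\qquad\mathcal K=\{V:\operatorname{Tr}V=0,\ QVQ\succeq0,\ \|V\|_{op}\le R/\sqrt r\}.$$
With $V$ from Proposition 3(b), the matrix $Z=Z_0+V/\sqrt r$ lies in $Z_0+\mathcal K$. Since $\|G^\beta-G\|_F=O(\sqrt n)$ w.h.p., it satisfies
$$\sigma(Z)\le\sqrt{\Lambda/r}+C\nu,\qquad\langle G^\beta,Z\rangle\ge\sqrt{rn}\,(\Lambda/r-C\nu).$$
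For small $\nu$, it follows that $\sigma(Z)\|g\|_2<\langle G^\beta,Z\rangle$ w.h.p.

Apply the convex part of Proposition 1, with $\xi=0$ and $\mathcal U$ the Euclidean unit ball, to the image of $Z_0+\mathcal K$ under $Z\mapsto Z_o+\sqrt{\beta-1}Z_d$. We have just shown that $\phi=0$ w.h.p. Hence, w.h.p., some $Z\in Z_0+\mathcal K$ has $\|\mathcal G^\beta(Z)\|_2\le1$.

**Step 2: An approximate kernel element.** Every $V\in\mathcal K$ has $\operatorname{Tr}(QVQ)\le R\sqrt r$ and $\|V\|_F\le C$. Applying Lemma 2 to $QVQ$ moves $V$ into
$$\mathcal K'=\{V:\operatorname{Tr}V=0,\ QVQ\succeq0,\ \operatorname{rank}V\le(K+2)r,\ \|V\|_F\le C,\ \|V\|_{op}\le Cr^{-1/6}\}.$$
Let $\mathcal N\subset Z_0+\mathcal K'$ be a Frobenius $1/K$-net of size $e^{O(m)}$. By Step 1 and Lemmas 1 and 2,
$$\mathbb E\min_{Z\in\mathcal N}L(\mathcal G^\beta(Z))\le C/\sqrt K+o(1).$$

A linear combination $Z$ of elements of $\mathcal N$ with fixed coefficients has bounded Frobenius norm and vanishing operator norm. Apply Lemma 3 with $B=Z_d$ and $F=Z_o$, and Lyapunov's central limit theorem to $X(Z_d)$. This verifies the hypothesis of Lemma 4 for $S(Z)=X(Z)=a^*Za$ and $S'(Z)=\langle G^\beta,Z\rangle$.

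Letting $K\to\infty$ slowly, we obtain a random $\widehat Z$ such that, with $z=\mathcal A(\widehat Z)$,
$$\operatorname{Tr}\widehat Z=0,\qquad Q\widehat ZQ\succeq\frac{\nu\sqrt r}nQ,\qquad\mathbb EL(z)\to0,\qquad\mathbb E|z|_p^p\le C.$$
Since $x^2\le s^2\ell(x)+s^{2-p}|x|^p$ for all $s\ge1$, we also have $\mathbb E|z|_2^2\to0$.

**Step 3: An exact kernel element.** Let $\mathcal O$ be the open convex cone of matrices $Z$ such that $\operatorname{Tr}Z<0$ and $QZQ$ is positive definite on the range of $Q$. Suppose that $\mathcal O\cap\ker\mathcal A=\emptyset$. By separation, some nonzero matrix $\sum_kw_ka_ka_k^*$ has nonnegative inner product with every element of $\mathcal O$.

The cone is invariant under adding traceless matrices with $QZQ=0$. Therefore $\sum_kw_ka_ka_k^*=Y-sI$ for some $s\in\mathbb R$ and $Y=QYQ$. Testing against $W-(\operatorname{Tr}W)P/r$, for $W=QWQ\succeq0$, shows that $Y\succeq0$. Consequently,
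$$\langle w,z\rangle=\langle Y,\widehat Z\rangle\ge\frac{\nu\sqrt r}n\|Y\|_*.$$

On the other hand, separate the $n$ largest entries of $w$ and use Proposition 4:
$$\langle w,z\rangle\le\sqrt m\Big(e_n(w)|z|_2+\|w\|_2\big(\tfrac nm\big)^{\frac12-\frac1p}|z|_p\Big)\le\frac{C\sqrt r}n\|Y\|_*\Big(|z|_2+\frac{(\log n)^{5/2}}{r^{1/2-1/p}}|z|_p\Big).$$
By (5), $r^{1/2-1/p}\ge\log^3n$, so the last bracket tends to zero in probability. W.h.p. this forces $Y=0$. Proposition 4 then gives $w=0$, a contradiction.

Hence, w.h.p., there is $Z\in\mathcal O\cap\ker\mathcal A$. For small $\lambda>0$, the matrix $M_1=M_0+\lambda Z$ is positive definite by the Schur complement criterion, and its trace is smaller than that of $M_0$. ∎

### 3.6 Proof of Theorem 2

Part (b) follows from Theorem 1(b) and (7). For $\beta\le2$, take a coordinate projection. For $\beta>2$, take the projection onto $r$ Fourier vectors, which has $\mu=r/n$. We prove (a) in four steps.

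**Step 1: Reduction.** Let $Z=M^\sharp-M_0$. Both programs give $\|M^\sharp\|_*\le\|M_0\|_*+|\operatorname{Tr}Z|$. Mirsky's inequality for singular values then yields
$$\|Z^{r,c}\|_*\le\|Z^r\|_*+|\operatorname{Tr}Z|+2\|M_0^{r,c}\|_*.$$
Fix a small $\nu>0$. If $2\|M_0^{r,c}\|_*\ge\nu\sqrt r\|Z\|_F$, we are done. Otherwise it suffices to prove $|\mathcal A(Z)|_1\ge c\|Z\|_F$.

Normalize so that $\|Z\|_F=1$. As in Section 3.5, we may assume $|\operatorname{Tr}Z|\le C$. Apply Lemma 2 to $(Z^{r,c})_\pm$. This preserves $\|Z\|_*$ and does not decrease $\|Z^r\|_*$. It remains to verify the hypothesis of Proposition 2 for matrices satisfying (8) and
$$\|Z^{r,c}\|_*\le\|Z^r\|_*+2\nu\sqrt r.\tag{19}$$

**Step 2: Diagonal perturbations.** Let $j=\lceil\sqrt{rn}\rceil$. W.h.p., for all unit vectors $v$ and all sets $E$ of $j$ coordinates,
$$|v^*\widehat Gv|\le2\|v_{E^c}\|_2+o(1).\tag{20}$$
Indeed, $\|vv^*-uu^*\|_F^2\le2\|v-u\|_2^2$ for unit vectors. Let $g$ be standard Gaussian in $\mathbb R^{2n}\cong\mathbb C^n$. The Sudakov–Fernique inequality for processes with equal means gives
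$$\mathbb E\sup_{v,E}\big\{v^*Gv-2\sqrt n\|v_{E^c}\|_2\big\}\le\mathbb E(\sqrt2\|g\|_2-2\sqrt n)_++\sqrt2\,\mathbb E\max_E\|g_E\|_2=o(\sqrt n).$$
Gaussian concentration and symmetry prove (20).

Let $D$ be any real diagonal matrix with $\|D\|_F^2\le Cr$ and singular values $\theta_1\ge\theta_2\ge\cdots$. Its entries beyond the $j$ largest are $o(1)$. Deleting its $i-1$ largest entries and applying (20), we bound the $i$-th singular value by
$$s_i(\widehat G+D)\le\max_{0\le u\le1}\{2\sqrt{1-u}+\theta_iu\}+o(1)=\rho(\theta_i)+o(1),\tag{21}$$
uniformly in $D$ and $i$.

**Step 3: The Gaussian bound.** Rescale a matrix $Z$ satisfying (8) and (19) to a matrix $V$ with $\sigma(V)^2=\bar fr$. Let $v_i$ and $x_i$ be the singular values of $V$ and $V_d$. Put $D=(1-\zeta)V_d$ and $\rho_i=\rho((1-\zeta)x_i)$. Since $\sigma(V)^2\ge\|V\|_F^2-(1-\zeta)\|V_d\|_F^2$ and $\|V\|_*\le Cr$, von Neumann's trace inequality and (21) give
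$$2\langle\widehat G,V\rangle-\sigma(V)^2\le2\langle\widehat G+D,V\rangle-\|V\|_F^2-(1-\zeta)\|V_d\|_F^2\le\sum_i\big(2\rho_iv_i-v_i^2-(1-\zeta)x_i^2\big)+o(r).$$
By (19), the quantity $4\sum_{i\le r}v_i-4\sum_{i>r}v_i+C\nu r$ is nonnegative. Add it and maximize over each $v_i$. The right side is then at most
$$\sum_{i\le r}\big[(\rho_i+2)^2-(1-\zeta)x_i^2\big]+\sum_{i>r}\big[(\rho_i-2)^2-(1-\zeta)x_i^2\big]+C\nu r\le(\bar f+C\nu)r,$$
because $0\le\rho(\theta)-2\le\theta$ for $\theta\ge0$. Thus $\langle G,Z\rangle\le(1+C\nu)\sqrt{\bar frn}\,\sigma(Z)$. For small $\nu$, this verifies the hypothesis of Proposition 2.

**Step 4: The constant.** If $\zeta=1$, then $\bar f=16$. Otherwise put $\theta=(1-\zeta)x$ and $f_1=4/\zeta+2+13\zeta$. For $\theta\le1$, the expression defining $\bar f$ is at most $16\le f_1$. For $\theta>1$, it is at most
$$4\theta-\frac\zeta{1-\zeta}\theta^2+6+\frac5\theta\le\min\Big\{\frac4\zeta+2+\frac5\theta,\ 4\theta+11\Big\}.$$
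If $\theta\ge5/(13\zeta)$, the first entry is at most $f_1$. Otherwise the second is at most $20/(13\zeta)+11$, which is at most $f_1$ because $32/(13\zeta)+13\zeta\ge9$. ∎

## Appendix A: Proof of Fact 1

Delete the eigenvalues of $H$ of modulus at most $(r/n)^{1/4}$. This changes all eigenvalues by $o(1)$, and the remaining range has dimension $O(\sqrt{rn})=o(n)$. With respect to this subspace and its complement in the range of $Q$, write
$$Q\widehat GQ+H=\begin{pmatrix}H+G_1&G_2^*\\G_2&G_3\end{pmatrix}.$$
The Gaussian blocks are independent. W.h.p., $\|G_1\|_{op}=o(1)$ and $\|G_3\|_{op}\le2+o(1)$.

Fix $\theta>1$ and put $z=\rho(\theta)$. The semicircle law gives $\frac1n\operatorname{Tr}(zI-G_3)^{-1}\to1/\theta$. Conditionally on $G_3$, Bernstein's inequality and a net of size $e^{o(n)}$ show that
$$\|G_2^*(zI-G_3)^{-1}G_2-\theta^{-1}I\|_{op}\to0$$
in probability. The number of $\lambda_i>z$ is the number of positive eigenvalues of the Schur complement
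$$H+G_1-zI+G_2^*(zI-G_3)^{-1}G_2=H-\theta I+o(1).$$
It therefore lies between $\#\{i:\theta_i>\theta+o(1)\}$ and $\#\{i:\theta_i>\theta-o(1)\}$. Applying this on an arbitrarily fine finite grid in $(1,R+2]$ proves the fact. ∎

## Appendix B: Proof of Fact 2

(a) Assume $e_j(M)>0$, and rescale so that $e_j(M)=\sqrt j$. Replace each singular value $s_i$ by $\min\{s_i,1\}$. This does not increase $\|M\xi\|_2$, and it leaves $\|M\|_{op}\le1$ and $\|M\|_F^2\ge j$.

Let $\xi'$ be an independent copy of $\xi$, and put $\chi=\xi-\xi'$. Then $\mathbb P(\|M\xi\|_2<s)^2\le\mathbb P(\|M\chi\|_2<2s)$. By the Paley–Zygmund and Markov inequalities, each index belongs to $E=\{i:1\le|\chi_i|\le C\}$ with probability at least $c$. Chernoff's inequality shows that the columns indexed by $E$ have total squared norm at least $cj$, except with probability $e^{-cj}$.

Multiplying the $\chi_i$ by independent signs does not change their law. Condition on $\chi$ and on the signs outside $E$. The resulting norm is a convex $C$-Lipschitz function of the remaining signs, with second moment at least $cj$. Talagrand's convex concentration inequality proves (a).

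(b) Every matrix $T$ with at least $2j$ columns has $2j$ columns whose span approximates $T$ with squared Frobenius error at most $2e_j(T)^2$ [7]. We recall the argument, which is valid over $\mathbb C$. The claim is trivial if $\operatorname{rank}T<2j$. Otherwise, sample the columns with probability proportional to their Gram determinant. The expected error is $(2j+1)E_{2j+1}/E_{2j}$, where $E_l$ is the $l$-th elementary symmetric polynomial of the squared singular values. Every set of $2j+1$ indices contains at least $j+1$ indices greater than $j$, so $(j+1)E_{2j+1}\le e_j(T)^2E_{2j}$.

Now fix $2j$ columns of $M\Xi$ and condition on them. Let $\Pi_0$ project onto the orthogonal complement of their span. Then $e_j(\Pi_0M)\ge e_{3j}(M)$. By (a), each other column independently has distance at least $c\,e_{3j}(M)$ from this span, except with probability $Ce^{-cj}$. There are at least $N/2$ other columns. Thus at least $N/4$ of them have this distance, except with probability $2^N(Ce^{-cj})^{N/4}$. A union bound over the at most $2^N$ choices of columns proves (b). ∎
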